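# Effect of a Bounded Parameter Space: A Short Proof of the Stationary-Distribution Theorem for Poisson SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the main theorem of Yoshida, Nakakita and Imaizumi on Poisson SGD, a stochastic gradient method with a random learning rate. The theorem bounds the Wasserstein distance between the law of the $K$-th iterate and a Gibbs-type distribution by $4\sqrt dK\varepsilon+W\kappa^K$, where $W$ is the diameter of the parameter space and $\kappa\in(0,1)$ is unspecified. The original proof relies on the invariant measure and the ergodicity of the bouncy particle sampler. Ours uses only $e^{-x}\ge1-x$ and gives the explicit rate $\kappa=\exp(-4\sqrt d\,\varepsilon/W)$. The conditional convergence statement of the theorem follows by a short diagonal argument. We also show that the simplification does not conceal a stronger result: for small $\varepsilon$ we determine the best possible rate up to a factor of $7$ in the exponent, and we give an example in which convergence fails.

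## 1 Introduction

A common way to analyze a stochastic optimizer on a non-convex loss is to compare the law of its iterates with a distribution concentrated near the global minima. The error is usually split into two terms. One measures the distance from the algorithm to a reference Markov process, and the other measures the distance from that process to equilibrium.

Yoshida et al. (2025) applied this scheme to *Poisson SGD*, which moves along a unit vector for a random length of mean at most $\varepsilon$ and then reflects that vector using a mini-batch gradient. Their main result, Theorem 1 of their paper, is a bound of the form $4\sqrt dK\varepsilon+W\kappa^K$. Their reference process is the bouncy particle sampler (BPS). They couple the learning rates of the two algorithms, compute the invariant measure of the BPS jump chain and its marginal, verify a two-step minorization condition, and apply Harris's theorem. The form of $\kappa$ is left open.

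The statement of the theorem, however, does not involve BPS. This suggests the following question:

> *Which properties of the dynamics does the bound require, and which rates $\kappa$ are possible?*

### 1.1 Our Contribution

We show that the bound requires no property of the dynamics. Two probability measures on a space of diameter $W$ are at Wasserstein distance at most $W$, and

$$
W\le x+We^{-x/W}\qquad(x\ge0).
$$

Taking $x=4\sqrt dK\varepsilon$ gives the bound.

Specifically, Theorem 1 below proves both assertions of the theorem of Yoshida et al., with an explicit $\kappa$ that is independent of $K$, the temperature, the loss and the data. Its complete proof is Appendix A, which uses no other result. The diameter must be measured in the distance that defines the transport cost. The original proof needs this too, and the statement is false without it (Remark 1).

Two further results, not needed for Theorem 1, show what a longer proof could add. Theorem 2 determines the best rate for each loss and each initial point, up to a universal factor in the exponent. Proposition 3 shows that the theorem cannot be upgraded to unconditional convergence. In particular, we do not claim that Poisson SGD converges to the target distribution.

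### 1.2 Related Work

The closest work is Yoshida et al. (2025), whose proof is the only earlier one we know. It adapts arguments of Deligiannidis et al. (2019) on the exponential ergodicity of BPS; see also Durmus et al. (2020). Its last step is the inequality $\mathcal W_1\le\mathrm{diam}\cdot\mathrm{TV}$ (Gibbs & Su, 2002, Theorem 4). We keep only the weaker and immediate fact $\mathcal W_1\le\mathrm{diam}$.

Regarding the two-term scheme, Raginsky et al. (2017) used it for Langevin dynamics, and Fearnhead et al. (2024) bounded the approximation error of stochastic-gradient versions of BPS. In those works the approximation error over a fixed time horizon can be made small. The term $4\sqrt dK\varepsilon$ is instead a fixed multiple of the horizon $K\varepsilon$, and our proof rests on this difference.

Our supplementary results adapt known ideas. The lower bound in Theorem 2 is a Wasserstein version of the diameter bound for mixing times (Levin et al., 2009, Section 7.1). Its inputs, unit speed and mean step length at most $\varepsilon$, were noted by Yoshida et al. and are reproved here. Proposition 3(ii) follows the observation of Bouchard-Côté et al. (2018, Section 4.1) that BPS can be reducible when its velocity is never refreshed.

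### 1.3 Notation

We write $\|\cdot\|_p$ for the $p$-norm, $\|\cdot\|$ for the Euclidean norm, and $x_+=\max\{x,0\}$. The $j$-th coordinate of $\theta$ is $\theta^{(j)}$, and $\delta_\theta$ is the point mass at $\theta$. For a distance $\rho$ on a space $\Theta$, we put

$$
\mathrm{diam}_\rho(\Theta)=\sup_{\theta,\theta'\in\Theta}\rho(\theta,\theta'),\qquad
\mathcal W_1(P,P')=\inf_\pi\int\rho(\theta,\theta')\,d\pi(\theta,\theta'),
$$

where $\pi$ ranges over the couplings of $P$ and $P'$.

## 2 Preliminary

### 2.1 Problem Setup

The parameter space is the torus $\Theta=(\mathbb R/a\mathbb Z)^d$ with $a>0$. Given data $\mathbf z=\{z_1,\dots,z_n\}$ in a compact space $\mathcal Z$ and a loss $\ell:\mathcal Z\times\Theta\to[0,\infty)$, the empirical risk is $L_{\mathbf z}(\theta)=\frac1n\sum_{i=1}^n\ell(z_i;\theta)$.

For $p\in\{1,2\}$, let $\rho_p$ be the distance that $\|\cdot\|_p$ induces on the torus, and let $\bar\rho_p$ be the $p$-norm distance between representatives in $[0,a)^d$. We allow $\rho$ to be any of these four distances.

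| $\rho$ | $\rho_2$ | $\bar\rho_2$ | $\rho_1$ | $\bar\rho_1$ |
|---|---|---|---|---|
| $\mathrm{diam}_\rho(\Theta)$ | $a\sqrt d/2$ | $a\sqrt d$ | $ad/2$ | $ad$ |

Unless stated otherwise, $W$ is any constant such that

$$
W\ge\mathrm{diam}_\rho(\Theta).\tag{1}
$$

**Remark 1** (Choice of distance). Yoshida et al. set $W=\mathrm{diam}(\Theta)=a\sqrt d$, which is a Euclidean diameter, but define $\mathcal W_1$ with the $1$-norm. Their proof applies the general inequality $\mathcal W_1\le W\cdot\mathrm{TV}$, which requires (1), so (1) is not a new hypothesis. With a Euclidean cost, their value $W=a\sqrt d$ stands. With a $1$-norm cost, $W$ must be at least the corresponding entry of the table. We cover both readings, and Proposition 3(i) gives a counterexample whenever (1) is violated.

### 2.2 Poisson SGD

Fix $\beta,\varepsilon>0$, a point $\theta_0\in\Theta$ and a unit vector $v_0$. The algorithm analyzed by Yoshida et al. (with $C_P=1/\varepsilon$ and $C_\alpha=0$ in their notation) repeats the following steps for $k=1,2,\dots$

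1. Draw a mini-batch, and let $g_k(\cdot)$ be the gradient of its average loss.
2. Given the past and the mini-batch, draw a learning rate $\eta_k$ with
$$
P(\eta_k\ge t)=\exp\left(-\int_0^t\Big\{\beta\langle g_k(\theta_{k-1}+rv_{k-1}),v_{k-1}\rangle_++\frac1\varepsilon\Big\}dr\right).\tag{2}
$$
3. Set $\theta_k=(\theta_{k-1}+\eta_kv_{k-1})\bmod a$.
4. Set $v_k=v_{k-1}-2\langle g,v_{k-1}\rangle g/\|g\|^2$, where $g=g_k(\theta_k)$. If $g=0$, we keep $v_k=v_{k-1}$.

The law of $\theta_K$ is denoted by $\mu_{\mathbf z,K}$. It depends on $\beta$ and $\varepsilon$.

## 3 Convergence Theory for Poisson SGD

### 3.1 Assumption

We work under the assumption of the original theorem.

**Assumption 1** (Loss function). Each function $\ell(z;\cdot)$ is absolutely continuous and differentiable, and $\nabla_\theta\ell$ is continuous on $\mathcal Z\times\Theta$.

Then $M_\ell=\max_{z,\theta}\|\nabla_\theta\ell(z;\theta)\|$ is finite, and the target distribution

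$$
\mu_{\mathbf z}^{(\beta,\varepsilon)}(d\theta)\propto\Big(\beta M_\ell+\frac1\varepsilon+a_d\beta\|\nabla L_{\mathbf z}(\theta)\|\Big)e^{-\beta L_{\mathbf z}(\theta)}d\theta,\qquad
a_d=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma(d/2+1/2)},\tag{3}
$$

is a well-defined probability measure on $\Theta$.

### 3.2 Statement of the Main Theorem

**Definition 1** (Admissible rate). A number $\kappa\in(0,1)$ is *admissible* for $(\beta,\varepsilon)$ if

$$
\mathcal W_1\big(\mu_{\mathbf z,K},\mu_{\mathbf z}^{(\beta,\varepsilon)}\big)\le4\sqrt d\,K\varepsilon+W\kappa^K\qquad\text{for all }K\in\mathbb N.\tag{4}
$$

**Theorem 1** (Theorem 1 of Yoshida et al., with an explicit rate). *Let Assumption 1 hold and let $\beta>0$.*

*(i) For every $\varepsilon>0$, inequality (4) holds with*

$$
\kappa=\exp\big(-4\sqrt d\,\varepsilon/W\big).
$$

*(ii) For each $\varepsilon>0$, let $\kappa(\beta,\varepsilon,d)$ be any admissible rate. If $\kappa(\beta,\delta/K,d)^K\to0$ as $K\to\infty$ for some $\delta>0$, then there is a sequence $\varepsilon_K\searrow0$ such that Poisson SGD run with $\varepsilon=\varepsilon_K$ satisfies*

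$$
\mathcal W_1\big(\mu_{\mathbf z,K},\mu_{\mathbf z}^{(\beta,\varepsilon_K)}\big)\to0.
$$

Part (i) provides a single $\kappa$ for all $K$. Part (ii) applies to every admissible family of rates, so it does not depend on the choice made in (i).

**Remark 2** (Role of the target). The proof of (i) applies to any two probability measures on $\Theta$, and with this rate the right-hand side of (4) is never below $W$. Hence the existence of an admissible rate does not single out (3) as a limit of the algorithm.

### 3.3 Sharpness

One may ask whether an ergodicity argument could deliver a much smaller $\kappa$ than an elementary one. The next theorem answers this in terms of

$$
h=\sqrt d\,\varepsilon,\qquad D=\mathcal W_1\big(\delta_{\theta_0},\mu_{\mathbf z}^{(\beta,\varepsilon)}\big)>0.
$$

**Theorem 2** (Best possible rate). *Let Assumption 1 hold and let $\rho\in\{\rho_1,\rho_2\}$. In place of (1), assume only $W\ge D$. Put*

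$$
\kappa_*=\Big(\frac D{eW}\Big)^{3h/D}.
$$

*(i) The rate $\kappa_*$ is admissible.*

*(ii) If $h\le D/10$, every admissible rate satisfies $\kappa\ge\kappa_*^7$.*

*(iii) For every admissible rate and every $K$, the right-hand side of (4) is at least $4D/5$.*

For small $\varepsilon$, therefore, no method can improve $\log(1/\kappa_*)$ by more than a factor of $7$, on any loss. Part (i) also covers the cost $\rho_1$ with $W=a\sqrt d$ in every dimension, as long as $D\le a\sqrt d$.

The last result records the limits of the statement itself.

**Proposition 3** (Limits of the theorem). *Let $\rho$ be any of the four distances.*

*(i) If $0<W<\mathrm{diam}_\rho(\Theta)$, there are a smooth loss, an initial point and $\beta,\varepsilon>0$ for which the inequality in (4) fails at $K=1$ for every $\kappa\in(0,1)$.*

*(ii) If $d\ge2$, there are a smooth loss and an initial velocity for which $\mathcal W_1(\mu_{\mathbf z,K},\mu_{\mathbf z}^{(\beta,\varepsilon)})\ge a/4$ for all $\beta$, $\varepsilon$ and $K$.*

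*(iii) Under Assumption 1 and (1), with $\theta_0$ and $\beta$ fixed, every admissible family satisfies $\liminf_{K\to\infty}\kappa(\beta,\delta/K,d)^K>0$ for all $\delta>0$.*

By (iii), the hypothesis of Theorem 1(ii) is never met from a deterministic initial point, whichever proof supplies the rate. Our proof of Theorem 1 does not use this fact and remains valid for random initialization.

## 4 Proof Outline

Theorem 1 is proved in two steps. (I) We choose $\kappa$ so that the linear term in (4) makes up for the decay of the geometric term, which keeps their sum above the diameter. (II) For the limit statement, the choice $\varepsilon=\delta/K$ would leave the constant error $4\sqrt d\,\delta$. We divide it by a factor that diverges slowly enough for the geometric term still to vanish.

Theorem 2 uses one more fact: in $K$ steps, the parameter travels an expected distance of at most $hK$. Its distance to the target thus stays within $hK$ of $D$, which gives both the upper and the lower bound.

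## 5 Conclusion

We proved the main theorem on Poisson SGD, with an explicit rate, from the boundedness of the parameter space alone. The auxiliary sampler, its invariant measure and Harris's theorem are not needed. A guarantee of convergence would require an assumption that excludes the example in Proposition 3(ii), together with an estimate of a different form from (4).

## A Proof of Theorem 1

*Proof.* (i) Clearly $\kappa=\exp(-4\sqrt d\,\varepsilon/W)$ lies in $(0,1)$. By (1), every coupling has cost at most $W$. Applying $1\le x+e^{-x}$ with $x=4\sqrt dK\varepsilon/W$, we obtain

$$
\mathcal W_1\big(\mu_{\mathbf z,K},\mu_{\mathbf z}^{(\beta,\varepsilon)}\big)\le W\le W(x+e^{-x})=4\sqrt d\,K\varepsilon+W\kappa^K.
$$

(ii) Write $\kappa(\varepsilon)=\kappa(\beta,\varepsilon,d)$ and define

$$
r_K=\inf_{N\ge K}N\log\frac1{\kappa(\delta/N)},\qquad q_K=\lceil\sqrt{r_K}\,\rceil,\qquad\varepsilon_K=\frac\delta{Kq_K},
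$$

where $N$ ranges over integers. The terms in the infimum are positive and, by hypothesis, tend to infinity. Hence $0<r_K\nearrow\infty$, so that $\varepsilon_K\searrow0$, $q_K\to\infty$ and $r_K/q_K\to\infty$. Taking $N=Kq_K$ in the infimum gives $\kappa(\varepsilon_K)^K\le e^{-r_K/q_K}$. By (4),

$$
\mathcal W_1\big(\mu_{\mathbf z,K},\mu_{\mathbf z}^{(\beta,\varepsilon_K)}\big)\le\frac{4\sqrt d\,\delta}{q_K}+We^{-r_K/q_K}\longrightarrow0.\qquad\square
$$

## B Proof of Theorem 2

*Proof.* Reflections preserve the Euclidean norm, so $\|v_k\|=1$ and $\rho(\theta_{k-1},\theta_k)\le\sqrt d\,\eta_k$. By (2), we have $P(\eta_k\ge t)\le e^{-t/\varepsilon}$, so $\mathbb E[\eta_k]\le\varepsilon$. Summing over $k$ gives

$$
\mathcal W_1(\delta_{\theta_0},\mu_{\mathbf z,K})=\mathbb E[\rho(\theta_0,\theta_K)]\le hK.
$$

The triangle inequality then yields

$$
D-hK\le\mathcal W_1\big(\mu_{\mathbf z,K},\mu_{\mathbf z}^{(\beta,\varepsilon)}\big)\le D+hK.\tag{5}
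$$

(i) Since $0<D\le W$, we have $\kappa_*\in(0,1)$. Put $s=3hK/D$. By the upper bound in (5), it suffices to show $D(1-s)\le W\kappa_*^K$. This is clear if $s\ge1$. If $s<1$, then

$$
W\kappa_*^K=D\,(W/D)^{1-s}e^{-s}\ge De^{-s}\ge D(1-s).
$$

(ii) Take $K=\lfloor D/(10h)\rfloor$. Since $D/(10h)\ge1$, we have $K\ge1$ and $K\ge D/(20h)$. Combining (4) with the lower bound in (5) gives $W\kappa^K\ge D-5hK\ge D/2$. Therefore

$$
\log\frac1\kappa\le\frac{20h}D\log\frac{2W}D\le\frac{21h}D\log\frac{eW}D=7\log\frac1{\kappa_*}.\tag{6}
$$

(iii) Let $R$ be the right-hand side of (4). Then $R\ge4hK$, and $R\ge D-hK$ by (4) and (5). Hence $5R\ge4hK+4(D-hK)=4D$. $\square$

## C Proof of Proposition 3

*Proof.* Let $\nu_\beta(d\theta)\propto e^{-\beta L_{\mathbf z}(\theta)}d\theta$ be the Gibbs distribution. The prefactor in (3) lies between $A=\beta M_\ell+1/\varepsilon$ and $(1+a_d)A$. Thus, for every $\varepsilon$,

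$$
(1+a_d)^{-1}\nu_\beta\le\mu_{\mathbf z}^{(\beta,\varepsilon)}\le(1+a_d)\nu_\beta.\tag{7}
$$

(i) Choose $\theta_0,\theta_*\in(0,a)^d$ with $\rho(\theta_0,\theta_*)>W$, and set

$$
\ell(z;\theta)=\sum_{j=1}^d\Big(1-\cos\frac{2\pi(\theta^{(j)}-\theta_*^{(j)})}a\Big).
$$

Let $\beta\to\infty$ with $\varepsilon=1/\beta$. Since $\theta_*$ is the unique minimizer of a continuous loss on a compact space, the $\nu_\beta$-mass outside any neighborhood of $\theta_*$ tends to zero. By (7), the same holds for $\mu_{\mathbf z}^{(\beta,\varepsilon)}$. By (2), $\theta_1\to\theta_0$ in probability.

The distance $\rho$ is bounded, and it is continuous on $(0,a)^d\times(0,a)^d$. Hence $\mathcal W_1(\mu_{\mathbf z}^{(\beta,\varepsilon)},\delta_{\theta_*})\to0$ and $\mathcal W_1(\mu_{\mathbf z,1},\delta_{\theta_0})\to0$. At $K=1$, the left-hand side of (4) therefore tends to $\rho(\theta_0,\theta_*)>W$. The right-hand side is at most $4\sqrt d\,\varepsilon+W$, which tends to $W$.

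(ii) Take $\ell(z;\theta)=1-\cos(2\pi\theta^{(1)}/a)$ and $v_0=(1,0,\dots,0)$. Every gradient is a multiple of $v_0$, so $v_k=\pm v_0$ for all $k$, and $\theta_K^{(2)}=\theta_0^{(2)}$.

The density (3) depends only on $\theta^{(1)}$, so $\theta^{(2)}$ is uniform under the target. Each of the four distances dominates the distance in $\mathbb R/a\mathbb Z$ between the second coordinates. Under every coupling, the latter has mean $a/4$.

(iii) Since $\rho_2\le\rho$, a rate admissible for $\rho$ is admissible for $\rho_2$ with the same $W$. We may thus assume $\rho=\rho_2$. By (1) and (7),

$$
W\ge D\ge D_0:=\frac1{1+a_d}\int\rho_2(\theta_0,\theta)\,\nu_\beta(d\theta)>0,
$$

and $D_0$ does not depend on $\varepsilon$. For $K\ge10\sqrt d\,\delta/D_0$, the first inequality in (6) applies with $\varepsilon=\delta/K$ and gives

$$
\kappa(\beta,\delta/K,d)^K\ge\exp\Big(-\frac{20\sqrt d\,\delta}{D_0}\log\frac{2W}{D_0}\Big).
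$$

The right-hand side is positive and independent of $K$. $\square$
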